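# Scheduling for Reduced CPU Energy When the Work Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the speed-scaling model of Yao, Demers and Shenker, a job announces how many cycles it needs. A real scheduler learns this number only when the job ends. We study the case in which the requirements are independent random variables with arbitrary finitely supported distributions, each distribution is announced on arrival, and every deadline must be met with certainty. The benchmark is the best adaptive policy that knows all arrival times, deadlines and distributions in advance.

For any number of processors, with free preemption, sharing and migration, and for every convex power function with $P(0)=0$ and $P(2s)\le D\,P(s)$, we give a deterministic on-line policy whose competitive ratio for expected energy is at most $D^{18}$. For $P(s)=s^p$ this is $2^{O(p)}$, a rate of growth that is necessary even when the requirements are known. The analysis also determines the optimum up to a factor $D^{O(1)}$: it is the energy of a clairvoyant scheduler plus the energy the jobs would need if each were alone. A simpler policy has ratio below 5.83 for $p=2$ and below 57 for $p=3$.

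## 1 Introduction

A variable-speed processor saves energy by spreading its work over the available time, and to do so it must know how much work there is. The running time of a program, however, depends on its input and on the state of the machine. A scheduler that prepares for the worst case usually runs too fast. One that prepares for the typical case must sometimes finish in an expensive rush.

Yao, Demers and Shenker [14] set this difficulty aside by assuming that each requirement is known on arrival. They found the optimal off-line schedule and showed that their Average Rate heuristic is $2^{p-1}p^p$-competitive for $P(s)=s^p$, $p\ge2$. Bansal, Kimbrel and Pruhs [4] obtained the ratios $p^p$ and $2(p/(p-1))^pe^p$. Bansal, Chan, Katz and Pruhs [3] improved the bounds for small $p$, and proved that no deterministic algorithm on one processor has ratio below $e^{p-1}/p$. Albers, Antoniadis and Greiner [1] extended the ratio $p^p$ to several processors.

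Work on real-time systems has long treated the requirement as a random variable. Lorch and Smith [11] and Gruian [8] showed how a single job should accelerate as it runs. Xu, Mossé and Melhem [13] studied jobs that share one time frame. Gaujal, Girault and Plassart [7] formulated a discrete version of the general problem as a Markov decision process, whose states must record the progress of all pending jobs. To our knowledge, no constant-factor guarantee was known for an on-line policy with general arrival times, deadlines and distributions. The optimal policy is hard to describe, because running a job also yields information, and that information changes how every other job should be run.

In this paper we provide such guarantees for independent requirements. Section 2 defines the model. Section 3 states our characterization of the optimum, which says that the cost of not knowing the requirements can be accounted for one job at a time. Section 4 presents two on-line heuristics. The first has ratio arbitrarily close to $(2^{1/p}-1)^{-p}$ for $P(s)=s^p$. It fixes a plan for each job on arrival, and we show that every method based on fixed plans loses a factor $(\Omega(\log p))^p$, even off-line. The second, the Level heuristic, adapts to what it observes. In Section 5 we prove our main result, that its ratio is at most $D^{18}$. Section 6 shows that, with ratio $D^{24}$, it can also stay within 37 times any given speed limit under which the worst case is feasible. The exponents are large, so for small $p$ the first heuristic has the better bound.

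Several of our tools come from load balancing. The analysis of the first heuristic adapts the greedy argument of Awerbuch et al. [2], with the constant of Caragiannis [5]. Splitting a random job into a bounded part, measured by an exponential moment, and an exceptional part is an idea of Kleinberg, Rabani and Tardos [10]. Molinaro [12] developed this approach for $\ell_p$ norms, and Eberle et al. [6] compared on-line assignments with adaptive optima for makespan. Those problems assign each job once. Ours requires continuous control of a partly executed job under a hard deadline.

## 2 The Model

An instance is a finite set $J$ of jobs, fixed in advance. Job $j$ has

- an arrival time $a_j$ and a deadline $b_j>a_j$, which define its *window* $[a_j,b_j]$, and
- a random requirement $R_j>0$, with finitely many possible values, the largest being $\hat R_j$.

The $R_j$ are independent. We write $F_j(w)=\Pr[R_j>w]$. No competitive ratio below depends on the number or the spread of the possible values.

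There are $m\ge1$ identical processors. At time $t$, job $j$ receives cycles at a rate $x_j(t)\ge0$ from at most one processor. A processor may be shared, and its speed is the sum of the rates of its jobs. Preemption and migration are free. As in [14], speeds are unlimited, except in Section 6.

A processor at speed $s$ consumes power $P(s)$. We assume that $P$ is convex, $P(0)=0$, $P(s)>0$ for $s>0$, and
$$P(2s)\le D\,P(s)\qquad\text{for all }s.$$
Convexity forces $D\ge2$. For $P(s)=s^p$ we take $D=2^p$. The energy per cycle, $\psi(s)=P(s)/s$, is nondecreasing, and $P$ is superadditive. By superadditivity and Jensen's inequality, the total power at any time is at least each of
$$\sum_jP(x_j)\qquad\text{and}\qquad\sum_G m\,P\Big(\frac1m\sum_{j\in G}x_j\Big),\tag{1}$$
where $G$ ranges over any family of disjoint sets of jobs.

A *policy* chooses rates and processors on the basis of the completions observed so far, and possibly of random bits. It learns $R_j$ only when job $j$ has received $R_j$ cycles. It must execute every job within its window for every outcome. An *off-line* policy knows all windows and distributions from the start. An *on-line* policy learns of job $j$, its deadline and its distribution at time $a_j$.

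Let $\mathrm{OPT}(J)$ be the infimum of the expected energy over off-line policies. The competitive ratio of an on-line policy is the supremum over $J$ of its expected energy divided by $\mathrm{OPT}(J)$. When $m=1$ and the $R_j$ are constants, this is the problem of [14].

## 3 The Minimum Expected Energy

We compare the optimum with two simpler quantities.

**Definition.** The *clairvoyant cost* $\mathrm{CLV}(J)$ is the expected minimum energy when all the values $R_j$ are revealed in advance. The *solo cost* is $\mathrm{SOLO}(J)=\sum_j\mathrm{OPT}(\{j\})$.

The first accounts for contention and ignores uncertainty. The second does the reverse.

**Theorem 1.** *For every instance of the model of Section 2,*
$$\tfrac12(\mathrm{CLV}+\mathrm{SOLO})\ \le\ \mathrm{OPT}\ \le\ \tfrac12D^{18}(\mathrm{CLV}+\mathrm{SOLO}).$$

The upper bound is proved in Section 5, where it is attained by an on-line policy. For the lower bound we need to describe how a policy treats a single job.

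**Definition.** A *plan* for job $j$ specifies a rate $x(t)$ and a processor for each $t\in[a_j,b_j]$, with $\int x=\hat R_j$. The job follows the plan until it completes.

Run alone, a plan has expected energy $\int F_j(w(t))P(x(t))\,dt$, where $w(t)=\int_{a_j}^tx$.

**Lemma 3.1** *Fix a policy, its random bits, and all requirements other than $R_j$. Then job $j$ follows a plan. Consequently $\mathrm{OPT}\ge\max(\mathrm{CLV},\mathrm{SOLO})$.*

*Proof.* Until $j$ completes, the policy acts as it would if $R_j=\hat R_j$. Its treatment of $j$ in that outcome is the required plan. By independence, the conditioning does not change the distribution of $R_j$. Hence $\mathbb E\int P(x_j)\ge\mathrm{OPT}(\{j\})$, and Eq. 1 gives $\mathrm{OPT}\ge\mathrm{SOLO}$. In each outcome the policy produces a feasible schedule, so $\mathrm{OPT}\ge\mathrm{CLV}$. □

For $P(s)=s^p$, Hölder's inequality applied to $\int F_j(w(t))^{1/p}x(t)\,dt$ gives the single-job optimum of [8, 11]:
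$$\mathrm{OPT}(\{j\})=(b_j-a_j)^{1-p}\Big(\int_0^{\hat R_j}F_j(w)^{1/p}dw\Big)^p.\tag{2}$$
It is attained by keeping the expected power constant. For general $P$, the same rule is nearly optimal.

**Lemma 3.2 (Constant power)** *Let $\ell\ge(b_j-a_j)/4$. Define $c>0$ and $\sigma:[0,\hat R_j)\to(0,\infty)$ by*
$$F_j(w)\,P(\sigma(w))=c,\qquad\int_0^{\hat R_j}\frac{dw}{\sigma(w)}=\ell.\tag{3}$$
*Then $\sigma$ is a nondecreasing step function, $\sigma(w)\ge w/\ell$, and*
$$\int_0^{\hat R_j}F_j(w)\,\psi(\sigma(w))\,dw\ =\ c\,\ell\ \le\ \tfrac14D^3\,\mathrm{OPT}(\{j\}).$$

*Proof.* As $c$ increases, the integral in Eq. 3 decreases continuously from $\infty$ to $0$, so $c$ is well defined. The function $\sigma$ is nondecreasing because $F_j$ is nonincreasing. Therefore $w/\sigma(w)\le\ell$. The stated equality follows from $F_j\psi(\sigma)=c/\sigma$.

Now take any plan, and put $u(t)=\int_0^{w(t)}dw/\sigma(w)$. The function $u$ rises from $0$ to $\ell$ in time at most $4\ell$. So at least $\ell/2$ of this rise occurs at times when $u'\ge1/8$. At such a time the expected power is
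$$F_j\,P(u'\sigma)\ \ge\ 8u'F_j\,P(\sigma/8)\ \ge\ 8u'c/D^3.$$
Integrating, the plan costs at least $4c\ell/D^3$. □

In the next two examples $m=1$, $P(s)=s^2$, and all windows are $[0,1]$.

**Example 1.** One job takes the values $2^k$ for $0\le k\le K$, with $\Pr[R\ge2^k]=4^{-k}$. Then $\mathrm{CLV}=\mathbb ER^2\le K+1$, whereas Eq. 2 gives $\mathrm{OPT}=(1+K/2)^2$. So no policy has a bounded ratio against the clairvoyant cost alone.

**Example 2.** Each of $n$ jobs needs one cycle with probability $1/n$, and $1/n$ of a cycle otherwise. The obvious analogue of Average Rate gives each job its solo-optimal plan and adds the rates. Each plan starts at rate $W=\int\sqrt F\ge n^{-1/2}$ and keeps this rate for time $1/(nW)$. The energy is therefore at least $nW\ge\sqrt n$.

A better policy gives each job $1/n$ of a cycle in the first half of the window. It then finishes the $N$ survivors at speed $2N$. Its cost is at most $2+2\,\mathbb EN^2\le6$.

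## 4 On-line Scheduling Heuristics

The plans in Example 2 ignore one another. Our first heuristic corrects this.

• **Greedy Plan:** When a job arrives, give it a plan that minimizes, to within a factor $1+\varepsilon$, the increase in the expected energy of all the plans chosen so far. Expectations are taken over the announced distributions, and plans are never revised.

Each step is a control problem in one variable, the progress of the new job. We make no claim about its running time.

**Theorem 2.** *Let $P(s)=s^p$ with $p>1$, and let $m$ be arbitrary. The competitive ratio of Greedy Plan is at most a quantity that tends to $(2^{1/p}-1)^{-p}$ as $\varepsilon\to0$. For small $\varepsilon$, it is below $5.83$ when $p=2$ and below $57$ when $p=3$.*

*Proof.* Number the jobs $1,\dots,n$ in the order treated. Let $S_j(t)\in\mathbb R^m$ be the random vector of speeds due to the first $j$ jobs. For any such process $S$, let $\|S\|^p=\mathbb E\int\sum_{k=1}^m|S^{(k)}(t)|^p\,dt$.

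Take any off-line policy and run it on an independent copy of the requirements. Let $X'_j$ be the vector of rates it gives to job $j$, and let $S'_j=X'_1+\dots+X'_j$. By Lemma 3.1, $X'_j$ is a mixture of plans for job $j$, and it is independent of $S_{j-1}$. All these plans were available to the heuristic. Hence
$$\frac{\|S_j\|^p-\|S_{j-1}\|^p}{1+\varepsilon}\le\|S_{j-1}+X'_j\|^p-\|S_{j-1}\|^p\le\|S_n+S'_j\|^p-\|S_n+S'_{j-1}\|^p.$$
The second inequality holds pointwise, because $(s+x)^p-s^p$ increases with $s$. Summing over $j$ and using Minkowski's inequality,
$$\Big(1+\frac1{1+\varepsilon}\Big)\|S_n\|^p\le\big(\|S_n\|+\|S'_n\|\big)^p.$$
Taking $p$-th roots and rearranging proves the theorem. □

This bound grows like $(p/\ln2)^p$. The next example shows that no choice of fixed plans achieves $2^{O(p)}$.

**Example 3.** Let $m=1$ and $P(s)=s^p$ with $p=2^K$. There are $p$ jobs with window $[0,1]$. Each takes the values $2^k$ for $0\le k\le K$, with $\Pr[R\ge2^k]=2^{1-2^k}$. Since $\mathbb Ee^{R/2}$ is bounded by an absolute constant, $\mathrm{CLV}=\mathbb E(\sum R_j)^p=(O(p))^p$. Also $\mathrm{SOLO}\le p\cdot p^p$. Theorem 1 gives $\mathrm{OPT}=(O(p))^p$.

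Now fix a plan for each job. Let $s(t)$ be the resulting speed and $\rho(t)=(\mathbb Es(t)^p)^{1/p}$. For $1\le k\le K$, suppose that $n_k(t)$ plans have $w(t)\in[2^{k-1},2^k)$, and that their rates sum to $v_k(t)$. Take the fastest $p/2^k$ of them, or all of them if there are fewer. Their rates sum to at least $v_k/(1+2^kn_k/p)$, and their jobs are all unfinished with probability at least $2^{-p}$. Hence
$$2^{-k}v_k\le2\rho\,(2^{-k}+n_k/p).$$
Sum over $k$ and integrate, using $\sum_kn_k\le p$ and $\int v_k=p\,2^{k-1}$. We get $Kp/2\le4\int\rho$. The expected energy $\int\rho^p$ is therefore at least $(Kp/8)^p$, which is $(\Omega(\log p))^p$ times the optimum.

So time left unused by one job must be passed to others. Our second heuristic cuts each job into a *head* and a *tail*. Heads share pooled capacity. A tail follows the constant-power rule, and the cut is placed far enough into the job that tails seldom collide.

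We first make the windows nested. Let $I_j$ be a longest dyadic interval $[k2^i,(k+1)2^i)$ contained in $[a_j,b_j]$, and let $\ell_j=|I_j|$. By maximality,
$$b_j-a_j<4\ell_j\qquad\text{and}\qquad[a_j,b_j]\subseteq5I_j,\tag{4}$$
where $5I$ is the interval concentric with $I$ and five times as long. Indeed, any three consecutive dyadic intervals of one length contain a dyadic interval of twice that length.

Job $j$ is *registered* at the left endpoint of $I_j$. Among jobs registered at the same time, those with longer intervals come first. From now on we number the jobs in order of registration. Then
$$i<j\ \text{ and }\ I_i\cap I_j\ne\emptyset\quad\text{imply}\quad I_j\subseteq I_i.\tag{5}$$
Let $c_j$ and $\sigma_j$ be given by Eq. 3 with $\ell=\ell_j$, and put
$$C_j=\sum_{i\le j,\ I_i\supseteq I_j}c_i.$$

On registration, job $j$ receives a *level* $\lambda_j$, an integer power of two. Its head is its first $Y_j=\min(R_j,\lambda_j\ell_j)$ cycles, and its tail is the rest. For a level $\lambda$ and a dyadic interval $I$, define the random *load*
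$$Z(\lambda,I)=\frac1{m\lambda|I|}\sum_{i:\ \lambda_i=\lambda,\ I_i\subseteq I}Y_i,$$
where the sum is over the jobs registered so far.

**Algorithm [Level]**

1. *Registration.* Let $\lambda_j$ be the least integer power of two $\lambda$ such that

   (a) $mP(\lambda)\ge D^2C_j$, and

   (b) with $j$ placed at level $\lambda$, we have $\mathbb E\,D^{Z(\lambda,I)}\le D^3$ for every dyadic $I\supseteq I_j$.

2. *Heads.* Divide the first half of $I_j$ into consecutive slots $r=1,2,\dots$ of lengths $2^{-r-1}\ell_j$. At each time, and for each pair $(\lambda,r)$, consider the jobs of level $\lambda$ that are in their $r$-th slot and have unfinished heads. Run the $m$ highest-numbered of them, or all if there are fewer, on distinct processors at rate $2^{2r+1}\lambda$. These jobs have *rank* $r$.

3. *Tails.* An unfinished job starts its tail at the midpoint of $I_j$ and runs without interruption. When it has received $w$ cycles in total, its rate is the power of two in $[4\sigma_j(w),8\sigma_j(w))$. At each time, list the tails of equal rate by increasing job number and deal them cyclically to the processors. The $k$-th tail in a list has *rank* $\lceil k/m\rceil$.

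The expectation in (b) uses the announced distributions and ignores all observations. The levels are therefore not random.

Condition (a) holds exactly when $\lambda$ is at least a certain positive threshold. Condition (b) holds at every unused level, since one job contributes at most 1 to a load. So $\lambda_j$ exists, and at most $n=|J|$ levels need to be tried. In (b) it suffices to test, for each $i\le j$, the smallest dyadic interval containing $I_i$ and $I_j$, if there is one. Each expectation is a product over jobs. Thus, apart from solving Eq. 3 once per job, the algorithm uses a number of elementary real operations and evaluations of $P$ and $P^{-1}$ that is polynomial in $n$ and the support sizes. For $P(s)=s^p$, Eq. 3 has the explicit solution $c_j=(\ell_j^{-1}\int F_j^{1/p})^p$.

## 5 Analysis of the Level Heuristic

From here on, $Z(\lambda,I)$ denotes the load after all jobs have been registered. Registering $j$ affects only the intervals that contain $I_j$, so condition (b) gives
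$$\mathbb E\,D^{Z(\lambda,I)}\le D^3\qquad\text{for all }\lambda\text{ and all dyadic }I.\tag{6}$$
Define the *nominal speed* of job $j$ at position $w<\hat R_j$ by
$$\nu_j(w)=\begin{cases}\lambda_j&\text{if }w<\lambda_j\ell_j,\\ \sigma_j(w)&\text{otherwise.}\end{cases}$$
By Lemma 3.2, $\sigma_j(w)\ge\lambda_j$ in the second case. Hence $\nu_j$ is nondecreasing. The *nominal cost* is
$$\mathrm{NOM}=\sum_j\mathbb E\int_0^{R_j}\psi(\nu_j(w))\,dw.$$
In Section 5.1 we bound the energy of the heuristic in terms of NOM. In Section 5.2 we bound NOM in terms of CLV and SOLO.

### 5.1 Reduction to the Nominal Cost

Two random variables measure how much the other jobs interfere with job $j$:

- $Z_j$ is the load $Z(\lambda_j,I_j)$ with the term of job $j$ removed.
- $N_j$ is the number of jobs $i<j$ such that $I_i\supseteq I_j$ and $\sigma_i(w)>\lambda_j/2$ for some $w<R_i$.

Both are functions of the requirements other than $R_j$.

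**Lemma 5.1 (Ranks)** *Every job $j$ completes within the first three quarters of $I_j$. Whenever its head runs with rank $r$, we have $2^{r-1}\le1+Z_j$. Whenever its tail runs with rank $r$, we have $r\le1+N_j/m$.*

*Proof.* Suppose the head of $j$ is unfinished at the end of slot $r$. At each moment of that slot, either $j$ runs at rate $2^{2r+1}\lambda_j$, or $m$ higher-numbered heads of the same level do. By Eq. 5, those jobs have intervals inside $I_j$, so their heads total at most $m\lambda_j\ell_jZ_j$ cycles. The rate times the length of the slot is $2^r\lambda_j\ell_j$. Hence
$$2^r\lambda_j\ell_j\le\lambda_j\ell_j+\lambda_j\ell_jZ_j.$$
So slot $r+1$ is used only if $2^r\le1+Z_j$. This proves the bound for heads, which is trivial for rank 1. Since $Z_j$ is finite, the head is finished in the first half of $I_j$.

The tail runs at rate at least $4\sigma_j(w)$, so by Eq. 3 it takes time at most $\ell_j/4$. Suppose it is $k$-th in the list for rate $v$, and let $i$ precede it. Then $i<j$, and $I_i\supseteq I_j$ by Eq. 5. At the current positions $w_i<R_i$ and $w_j$ of the two jobs,
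$$8\sigma_i(w_i)>v\ge4\sigma_j(w_j)\ge4\lambda_j.$$
Thus $i$ is counted in $N_j$. It follows that $k-1\le N_j$ and $\lceil k/m\rceil\le1+N_j/m$. □

When a job runs at rate $v$ with rank $r$, call $h=2^{r+2}v$ its *charged speed*. Put
$$M_j=D^{Z_j+9}+D^{N_j/m+6}.$$

**Lemma 5.2 (Charging)** *The speed of a processor never exceeds the largest charged speed among its jobs. If job $j$ runs at position $w$ with rate $v$ and charged speed $h$, then*
$$P(h)/v\ \le\ \tfrac18M_j\,\psi(\nu_j(w)).\tag{7}$$

*Proof.* Let $H$ be the largest charged speed on the processor. Its heads of rank $r$ have distinct rates, each a power of two and at most $2^{-r-2}H$. These rates sum to at most $2^{-r-1}H$. The same holds for its tails of rank $r$. Summing over $r\ge1$ gives a speed of at most $H$.

For a head, $v\ge8\lambda_j$ and $h=2^{3r+3}\lambda_j$. Therefore $P(h)/v\le\frac18D^{3r+3}\psi(\lambda_j)$. Every integer $r\ge1$ satisfies $3r\le2^{r-1}+5$, so $3r+3\le Z_j+9$ by Lemma 5.1.

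For a tail,
$$P(h)/v\le D^{r+2}\psi(v)\le D^{r+2}\psi(8\sigma_j(w))\le\tfrac18D^{r+5}\psi(\sigma_j(w)),$$
and $r+5\le N_j/m+6$ by Lemma 5.1. □

**Lemma 5.3 (Interference)** *$M_j$ is independent of $R_j$, and $\mathbb EM_j\le2D^{12}$.*

*Proof.* Independence follows from the definitions, since the levels are not random. By Eq. 6, $\mathbb ED^{Z_j}\le D^3$.

The variable $N_j$ is a sum of independent indicators, one for each $i<j$ with $I_i\supseteq I_j$. If $\sigma_i$ never exceeds $\lambda_j/2$, the indicator of $i$ is zero. Otherwise let $w$ be the first position at which it does. The indicator then has mean
$$F_i(w)=\frac{c_i}{P(\sigma_i(w))}\le\frac{c_i}{P(\lambda_j/2)}\le\frac{Dc_i}{P(\lambda_j)}.$$
By condition (a), $\mathbb EN_j\le DC_j/P(\lambda_j)\le m/D$. Since $D^{1/m}-1\le(D-1)/m$,
$$\mathbb ED^{N_j/m}\le\exp\big((D^{1/m}-1)\,\mathbb EN_j\big)\le e.$$
Thus $\mathbb EM_j\le D^{12}+eD^6\le2D^{12}$. □

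**Lemma 5.4 (Reduction)** *The expected energy of the Level heuristic is at most $\frac14D^{12}\,\mathrm{NOM}$.*

*Proof.* By Lemma 5.2, the total power is at most the sum of $P(h)$ over the running jobs. Charge each job $P(h)/v$ per cycle. By Eq. 7, in every outcome the energy is at most
$$\tfrac18\sum_jM_j\int_0^{R_j}\psi(\nu_j(w))\,dw.\tag{8}$$
Take expectations and apply Lemma 5.3. □

### 5.2 Competitive Ratio

We must show that a job is placed at a high level only when the instance is expensive. For this we need a converse to Eq. 6. Its proof is a stopping argument in the manner of Hoffmann-Jørgensen [9].

**Lemma 5.5** *Let $Z$ be a finite sum of independent random variables with values in $[0,1]$. If $\mathbb ED^Z>D^2$, then $\Pr[Z>1]\ge1/(2D^2)$.*

*Proof.* Let $\Phi=\mathbb ED^Z$. Condition on the event that the partial sums first exceed 1 at the $k$-th term. That partial sum is at most 2. The later terms are independent of the event, and their sum $Z'$ satisfies $\mathbb ED^{Z'}\le\Phi$. Summing over $k$, and adding the case $Z\le1$, we obtain
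$$\Phi\le D+\Pr[Z>1]\,D^2\,\Phi.$$
The lemma follows because $D/\Phi<1/D\le1/2$. □

Call a dyadic interval $I$ *$\lambda$-full* if $\mathbb ED^{Z(\lambda,I)}>D^2$. Let $W_\lambda$ be the union of the $\lambda$-full intervals. Sums over $\lambda$ range over all integer powers of two.

**Lemma 5.6 (Full intervals)** $\displaystyle\sum_\lambda mP(\lambda)\,|W_\lambda|\le\tfrac14D^5\,\mathrm{CLV}$.

*Proof.* Since $Z(\lambda,I)\le\sum_i\ell_i/|I|$, full intervals have bounded length. Hence $W_\lambda$ is the disjoint union of the maximal $\lambda$-full intervals. For each $\lambda$ and each maximal $\lambda$-full $I$, form the group of jobs $i$ with $\lambda_i=\lambda$ and $I_i\subseteq I$. These groups are pairwise disjoint, including across levels.

By Lemma 5.5, the group of $(\lambda,I)$ requires more than $m\lambda|I|$ cycles with probability at least $1/(2D^2)$. By Eq. 4, any schedule executes those cycles within $5I$. In that event, Jensen's inequality shows that the group's term in Eq. 1 has integral at least
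$$5|I|\,mP(\lambda/5)\ \ge\ 8|I|\,mP(\lambda/8)\ \ge\ 8|I|\,mP(\lambda)/D^3.$$
Apply this to the clairvoyant schedule of each outcome, sum over the groups, and take expectations. □

**Lemma 5.7** $\mathrm{NOM}\le2D^6(\mathrm{CLV}+\mathrm{SOLO})$.

*Proof.* Let $T=\sum_jc_j\ell_j$. By Lemma 3.2, the tails contribute at most $T$ to NOM, and $T\le\frac14D^3\,\mathrm{SOLO}$.

The heads contribute $\Lambda=\sum_j\psi(\lambda_j)\,\mathbb EY_j$. Let $U_\lambda$ be the union of the intervals $I_j$ of the jobs of level $\lambda$. Eq. 6 and Jensen's inequality give $\mathbb EZ(\lambda,I)\le3$. Applying this to the maximal intervals among those $I_j$, we get $\sum_{j:\lambda_j=\lambda}\mathbb EY_j\le3m\lambda|U_\lambda|$. Therefore
$$\Lambda\ \le\ 3\sum_\lambda mP(\lambda)|U_\lambda|\ \le\ 3D\sum_\lambda mP(\lambda)|U_{2\lambda}|.\tag{9}$$

Define
$$C(t)=\sum_{i:\,t\in I_i}c_i,\qquad V_\lambda=\{t:\ mP(\lambda)<D^2C(t)\}.$$
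A job $j$ of level $2\lambda$ violated (a) or (b) at level $\lambda$. If it violated (a), then $I_j\subseteq V_\lambda$, because $C(t)\ge C_j$ on $I_j$.

Suppose it violated (b) for an interval $I\supseteq I_j$. Adding $j$ would have raised the load of $I$ by at most 1. So the jobs already registered gave $\mathbb ED^{Z(\lambda,I)}>D^2$. Loads never decrease, so $I$ is $\lambda$-full. We conclude that
$$U_{2\lambda}\subseteq V_\lambda\cup W_\lambda.$$

Since $P(\lambda/2)\le P(\lambda)/2$, the sum of $mP(\lambda)$ over the levels with $t\in V_\lambda$ is at most $2D^2C(t)$. Since $\int C=T$,
$$\sum_\lambda mP(\lambda)|V_\lambda|\le2D^2T.$$
Together with Eq. 9 and Lemma 5.6, this gives
$$\mathrm{NOM}\ \le\ \Lambda+T\ \le\ (6D^3+1)\,T+\tfrac34D^6\,\mathrm{CLV}\ \le\ 2D^6(\mathrm{SOLO}+\mathrm{CLV}).\qquad\square$$

We can now prove the main result.

**Theorem 3.** *In the model of Section 2, for any number of processors, the Level heuristic meets every deadline and has expected energy at most*
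$$\tfrac12D^{18}(\mathrm{CLV}+\mathrm{SOLO})\ \le\ D^{18}\,\mathrm{OPT}.$$

*Proof.* Feasibility is part of Lemma 5.1. The energy bound follows from Lemmas 5.4 and 5.7, and the displayed inequality from Lemma 3.1. □

This also completes the proof of Theorem 1. Known requirements are a special case of our model, so the lower bound $e^{p-1}/p$ of [3] applies to it. Hence, for $P(s)=s^p$ on one processor, the best deterministic competitive ratio is $2^{\Theta(p)}$ as $p\to\infty$, whether or not the requirements are known.

Under a moment condition that excludes distributions like that of Example 1, the heuristic competes even with a clairvoyant scheduler.

**Corollary.** *Let $P(s)=s^p$, and suppose that $(\mathbb ER_j^{2p})^{1/(2p)}\le B\,(\mathbb ER_j^p)^{1/p}$ for all $j$. Then the expected energy of the Level heuristic is at most $(2^{19}B)^p\,\mathrm{CLV}$.*

*Proof.* Let $\mu=(\mathbb ER_j^{2p})^{1/(2p)}$. By Markov's inequality, $F_j(w)^{1/p}\le\min(1,\mu^2/w^2)$, which has integral $2\mu$. Eq. 2 and Eq. 1 now give
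$$\mathrm{SOLO}\le(2B)^p\sum_j(b_j-a_j)^{1-p}\,\mathbb ER_j^p\le(2B)^p\,\mathrm{CLV}.$$
Apply Theorem 3, noting that $B\ge1$. □

## 6 Limited Speeds

Suppose we are given in advance a speed $s_{\max}$ at which the processors can execute the jobs when every $R_j$ equals $\hat R_j$. Without this assumption, no policy limited to $s_{\max}$ could guarantee the deadlines. We show that a constant multiple of $s_{\max}$ is enough to retain a constant competitive ratio.

Modify the Level heuristic as follows. Whenever a job is about to run with charged speed above $s_{\max}$, *withdraw* it from steps 2 and 3 permanently, and recompute the assignment. A withdrawn job $j$ waits for the last quarter of $I_j$. Among the unfinished withdrawn jobs that are in their last quarters, run the $m$ highest-numbered, or all if there are fewer, on distinct processors at rate $36s_{\max}$.

**Theorem 4.** *In the model of Section 2, suppose that the largest requirements can be scheduled at a given speed $s_{\max}$. Then the modified heuristic meets every deadline, never runs a processor faster than $37s_{\max}$, and has expected energy at most $D^{24}\,\mathrm{OPT}$. Here OPT is the optimum with no speed limit.*

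*Proof.* The proofs of Lemmas 5.1 and 5.2 still apply to the work done in steps 2 and 3. They cover each job up to and including the assignment that causes its withdrawal. In particular, steps 2 and 3 contribute at most $s_{\max}$ to the speed of any processor. This proves the speed bound.

Consider a withdrawn job $j$. By Eq. 4 and the assumption on $s_{\max}$, we have $\hat R_j<4\ell_js_{\max}$, and the jobs with $I_i\subseteq I_j$ need at most $5m\ell_js_{\max}$ cycles in all. In its last quarter, $j$ therefore runs for less than $4\ell_j/36$ time. By Eq. 5, it waits there for at most $5\ell_j/36$ time. The sum is less than $\ell_j/4$, so $j$ finishes.

While a processor runs a withdrawn job $j$, charge all of its power to $j$. The charge per cycle is at most
$$P(37s_{\max})/(36s_{\max})\le D^6\psi(s_{\max}).$$
Suppose $j$ was withdrawn at position $w_0$, with proposed rate $v$ and charged speed $h>s_{\max}$. By Eq. 7 and the monotonicity of $\nu_j$, every later position $w\ge w_0$ satisfies
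$$\psi(s_{\max})\le\psi(h)\le P(h)/v\le\tfrac18M_j\,\psi(\nu_j(w)).$$
All other energy is charged as before. The total is thus at most $D^6$ times the expression in Eq. 8. The proof of Theorem 3 bounds the expectation of that expression by $D^{18}\,\mathrm{OPT}$. □

## 7 Conclusion

We have shown that constant competitive ratios for minimum-energy scheduling do not depend on knowing the work. For independent requirements with known distributions, the optimum is governed by contention in the clairvoyant schedule and by the uncertainty of each job taken alone. An on-line policy can pay for both with a loss that is polynomial in $D$.

We have not tried to optimize the exponent 18. It would be interesting to know whether, for $P(s)=s^p$, the base $e$ of the known-requirement case can be attained. For $p=2$, our upper bound on the best ratio is $3+2\sqrt2$, and we have no lower bound beyond those for known requirements.

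The off-line algorithm of [14] works for every convex $P$. We do not know whether our growth condition can be dropped in exchange for a constant increase in speed. We also leave open whether the optimal off-line policy has an approximation scheme, and what can be guaranteed when the requirements are correlated.
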